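# Stationary Sequences of the BFGS Method Need Not Be Minimizing for Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the bounded level set in Powell's convergence theorem for the BFGS method cannot be dispensed with. For any Wolfe parameters $0<c_1<c_2<1$ with $c_1<2/3$, we construct a convex $C^\infty$ function of two variables with bounded Hessian and minimum value 0. Started with the identity matrix anywhere in a certain disc, the method accepts every unit step, the gradients tend to 0, and the function values tend to 1. A second function, with one starting point, defeats all positive definite secant methods under exact line searches. The failure with unit steps also occurs for the D-gap function of a solvable monotone variational inequality. On the other hand, if $\theta$ is convex and $C^2$, and $\nabla^2\theta(x)$ and $x^T\nabla^2\theta(x)x$ are bounded on the initial level set, then BFGS with Wolfe line searches generates a minimizing sequence, whether or not a minimizer exists.

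**Keywords** BFGS method, convex functions, minimizing sequences, stationary sequences, merit functions.

**AMS Subject Classifications** 90C53, 90C25, 90C33

## 1 Introduction

A descent method is normally stopped when the gradient is small. If the iterates are unbounded, this test may say nothing about the function values, even for a convex function [1, 15]. Auslender and Crouzeix [1] called a convex function *well behaved* if all its stationary sequences are minimizing. Fukushima and Pang [7] gave conditions for this implication for merit functions of complementarity problems and variational inequalities (VIs), leaving the algorithmic consequences open. The practical question behind these studies is whether a standard method ever generates a stationary sequence that is not minimizing. For a smooth convex function, steepest descent with the Armijo rule never does [9].

For the BFGS method with Wolfe line searches, the basic result is due to Powell [13]: the iterates are minimizing if the function is convex and $C^2$ and the initial level set is bounded. The extension to other updates in [2] keeps this boundedness, and the global rates in [8] assume strong convexity. If the level set is unbounded, but the Hessian is bounded on it and the function is bounded below, Powell's argument still yields a stationary subsequence; see [11]. This settles the matter for well-behaved functions. To our knowledge, the general convex case has remained open.

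We answer it in the negative. Theorem 1 gives a smooth convex function on $\Re^2$, with bounded Hessian and with minimizers, on which the BFGS iterates are stationary but not minimizing. The Wolfe parameters may be prescribed subject to $c_1<2/3$, which includes the usual range $c_1<1/2$. Every unit step is acceptable, so the conclusion applies to any Wolfe line search that tries this step first. A variant covers exact line searches, and with them the DFP, limited memory BFGS, Hestenes-Stiefel and Polak-Ribière methods. Theorem 3 is a positive counterpart: it replaces Powell's bounded level set by bounds on the Hessian and on the curvature in the radial direction.

Our strategy of prescribing the iterates and gradients first, and finding a function afterwards, comes from the nonconvex counterexamples of Powell [14], Dai [3, 4] and Mascarenhas [10]. The closest recent works are those of Diao [5], whose planar iterates escape to infinity, and Xie [16], who exhibits failures on nonsmooth convex functions. In the smooth counterexamples just cited the gradients stay away from zero, which Powell's argument excludes in our setting. Here the gradients must vanish, and all the data must fit one convex function. We achieve this by slowly rescaling an orbit that is periodic up to a shear.

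Section 2 contains the definitions and a description of the method in the plane. Section 3 constructs the counterexamples, Section 4 transfers them to the VI, and Section 5 proves the positive result.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e_1,e_2$ are the coordinate vectors of $\Re^2$. Superscripts index sequences of vectors, and subscripts on vectors denote components.

## 2 Definitions and Background

Let $\theta:\Re^n\to\Re$ be continuously differentiable. A sequence $\{x^k\}$ is *minimizing* if $\theta(x^k)\to\inf\theta$, and *stationary* if $\nabla\theta(x^k)\to0$.

Write $g^k\equiv\nabla\theta(x^k)$ and $y^k\equiv g^{k+1}-g^k$. From $x^0$ and a symmetric positive definite matrix $B_0$, the BFGS method computes

$$
x^{k+1}=x^k+s^k,\qquad s^k=-t_kB_k^{-1}g^k,\qquad
B_{k+1}=B_k-\frac{B_ks^k(s^k)^TB_k}{(s^k)^TB_ks^k}+\frac{y^k(y^k)^T}{(y^k)^Ts^k}. \tag{1}
$$

For $0<c_1<c_2<1$, the step length $t_k>0$ satisfies the *Wolfe conditions* if

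$$
\theta(x^{k+1})\le\theta(x^k)+c_1(g^k)^Ts^k,\qquad (g^{k+1})^Ts^k\ge c_2(g^k)^Ts^k. \tag{2}
$$

It satisfies the *strong Wolfe conditions* if also $|(g^{k+1})^Ts^k|\le c_2|(g^k)^Ts^k|$. The line search is *exact* if $x^{k+1}$ minimizes $\theta$ along the search direction.

The method and these conditions are invariant under a nonsingular substitution $x=P\xi$, with $B_0$ replaced by $P^TB_0P$. They are also invariant when $\theta$ and $B_0$ are multiplied by the same positive number. Hence an example with any $B_0$ yields one with $B_0=I$.

The recursion (1) makes sense for prescribed vectors $g^k$, without reference to a function. For $n=2$, a nonsingular matrix $E$ and a scalar $\delta>0$ are said to *represent* $(g,B)$ if $g=Ee_1$ and $B=\delta^{-1}EE^T$. Let

$$
T(\tau)\equiv\begin{pmatrix}0&-1\\1&\tau\end{pmatrix}.
$$

**Proposition 1** *Let $(E,\delta)$ represent $(g^k,B_k)$. Given $\tau\ne0$, $\rho<1$ and $t>0$, take $t_k=t$ and $g^{k+1}=E(\rho e_1+\tau e_2)$. Then*

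$$
s^k=-t\delta E^{-T}e_1,\qquad (g^k)^Ts^k=-t\delta,\qquad (g^{k+1})^Ts^k=\rho\,(g^k)^Ts^k.
$$

*Moreover, $(g^{k+1},B_{k+1})$ is represented by $(EA,\lambda\delta)$, where $A$ and $\lambda>0$ are smooth functions of $(\tau,\rho,t)$ alone, and*

$$
\det A=\lambda\sqrt{(1-\rho)/t}. \tag{3}
$$

*If $\rho=0$ and $t=1$, then $A=\tau T(\tau)$ and $\lambda=\tau^2$.*

**Proof** The first three formulas are immediate. Write $E=[g,v]$, $\sigma=1-\rho$ and $\omega=\sqrt{t\sigma}$. Then $y\equiv y^k=\tau v-\sigma g$ and $y^Ts^k=\omega^2\delta$, so

$$
B_{k+1}=\delta^{-1}(vv^T+\omega^{-2}yy^T).
$$

We have $g^{k+1}=(\tau v-\rho y)/\sigma$. Put

$$
v'=(\rho\omega v+\tau\omega^{-1}y)/\sigma,\qquad \lambda=(\tau^2+\rho^2\omega^2)/\sigma^2 .
$$

Expanding, we get $g^{k+1}(g^{k+1})^T+v'(v')^T=\lambda\delta B_{k+1}$. Define $A$ by $EA=[g^{k+1},v']$. Then $\det A=\lambda\sigma/\omega$, which is (3). The last assertion follows by substitution. □

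## 3 The Counterexamples

We begin with a solution of (1) in which $t_k=1$ and $(g^{k+1})^Ts^k=0$ for all $k$. For $0\le\varepsilon<1$, let $\tau_1=-1+\varepsilon$, and let $\tau_0<0<\tau_2$ be the roots of $\tau^2+\varepsilon\tau-(1-\varepsilon)^{-1}$. Then

$$
\tau_0\tau_1\tau_2=1,\qquad \tau_0+\tau_1+\tau_2=-1.
$$

The matrix $\Pi\equiv T(\tau_0)T(\tau_1)T(\tau_2)$ has first row $(-\tau_1,\,1-\tau_1\tau_2)$, determinant 1, and trace $\tau_0\tau_1\tau_2-\tau_0-\tau_1-\tau_2=2$. Thus $(\Pi-I)^2=0$. Define

$$
\hat E_0\equiv\begin{pmatrix}-1&0\\-\varepsilon/2&(1-\tau_1\tau_2)/2\end{pmatrix},\qquad
U\equiv\begin{pmatrix}1&-2\\0&1\end{pmatrix}.
$$

The matrix $\hat E_0$ is nonsingular, with rows $-e_1^T$ and $\frac12e_1^T(\Pi-I)$. It follows that $\hat E_0\Pi=U\hat E_0$.

Extend $\tau_k$ to all integers with period 3. Starting from $(\hat E_0,1)$, apply Proposition 1 forwards and backwards with $(\tau,\rho,t)=(\tau_k,0,1)$. We call the result the *model orbit*, mark its data with a hat, and take $\hat x^0=0$. It satisfies

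$$
\hat E_{k+3}=U\hat E_k,\qquad \hat\delta_{k+3}=\hat\delta_k,\qquad \hat g^{k+3}=U\hat g^k,\qquad \hat s^{k+3}=U^{-T}\hat s^k. \tag{4}
$$

The numbers $a_k\equiv-\hat g^k_2$ and $b_k\equiv\hat s^k_1$ therefore have period 3, and

$$
(\hat g^k)^T\hat s^{i+3m}=(\hat g^k)^T\hat s^i-2m\,a_kb_i. \tag{5}
$$

Note that $a_0=\varepsilon/2$. Let $b\equiv b_0+b_1+b_2$.

For $\varepsilon=0$ we have $(\tau_0,\tau_1,\tau_2)=(-1,-1,1)$ and $\hat\delta_k=1$, and the orbit is as follows.

| $k$ | $\hat x^k$ | $\hat g^k$ | $\hat s^k$ |
|---|---|---|---|
| $3m$ | $(2m,\ 2m^2)$ | $(-1,\ 0)$ | $(1,\ 2m)$ |
| $3m+1$ | $(2m+1,\ 2m^2+2m)$ | $(2m,\ -1)$ | $(1,\ 2m+1)$ |
| $3m+2$ | $(2m+2,\ 2m^2+4m+1)$ | $(2m+1,\ -1)$ | $(0,\ 1)$ |

We assign to $\hat x^k$ the function value $-Dk$, where

$$
D\equiv-\tfrac16(\hat g^0)^T(\hat x^3-\hat x^{-3}).
$$

The height of the $i$-th data point above the $k$-th tangent plane is then

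$$
\hat M(k,i)\equiv-D(i-k)-(\hat g^k)^T(\hat x^i-\hat x^k).
$$

All these quantities are continuous in $\varepsilon$. At $\varepsilon=0$ we have $D=2/3$, $b=2$ and $a_1=a_2=1$.

**Lemma 1** *For all sufficiently small $\varepsilon>0$, the numbers $D$, $b$ and $a_k$ are positive, and $\hat M(k,i)>0$ whenever $i\ne k$.*

**Proof** Only the last assertion needs proof. By (4), $\hat M(k+3,i+3)=\hat M(k,i)$, so we may take $k\in\{0,1,2\}$. By (5), $\hat M(k,3m+r)$ is a quadratic polynomial in $m$ with leading coefficient $a_kb$. At $\varepsilon=0$ these polynomials are:

| | $r=0$ | $r=1$ | $r=2$ |
|---|---|---|---|
| $k=0$ | $0$ | $1/3$ | $2/3$ |
| $k=1$ | $2m^2-2m+2/3$ | $2m^2$ | $2m^2+2m+1/3$ |
| $k=2$ | $2(m-1)^2+1/3$ | $2m^2-2m+2/3$ | $2m^2$ |

For $k=1,2$, the leading coefficients are positive, and so are the values at all integers $m$ with $3m+r\ne k$. These properties persist for small $\varepsilon$.

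For $k=0$, the choice of $D$ gives $\hat M(0,3)=\hat M(0,-3)$. Hence $\hat M(0,3m)=a_0bm^2$, which is positive for $m\ne0$. For $r=1,2$, (5) gives

$$
\hat M(0,3m+r)=a_0bm^2+2ma_0\hat x^r_1+\hat M(0,r)\ \ge\ \hat M(0,r)-a_0(\hat x^r_1)^2/b .
$$

The right-hand side tends to $r/3$ as $\varepsilon\to0$. □

On the model orbit the function values tend to $-\infty$ and the gradients do not vanish. We shall multiply the $k$-th gradient by about $k^{-3}$ and the $k$-th step by about $k$. The decreases in value then have order $k^{-2}$ and are summable. The next lemma shows that this can be done while satisfying (1) exactly.

**Lemma 2** *For all sufficiently small $\varepsilon>0$, there is a solution of (1), defined for all large $k$ and with every $B_k$ positive definite, such that for $k=3j+r$, $r\in\{0,1,2\}$,*

$$
g^k=k^{-3}\,U^j\big(\hat g^r+O(1/k)\big),\qquad s^k=k\,(U^{-j})^T\big(\hat s^r+O(1/k)\big). \tag{6}
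$$

*The ratios $\rho_k\equiv(g^{k+1})^Ts^k/(g^k)^Ts^k$ are $O(1/k)$. The solution can be chosen with all $t_k=1$. It can also be chosen, instead, with all $\rho_k=0$.*

**Proof** Consider six consecutive steps as in Proposition 1. We regard $\tau_0,\dots,\tau_5$ as variables near their model values, together with one more variable. This is $\rho_0$ if we want unit steps, and $t_0$ if we want all $\rho_k=0$. The remaining $\rho_i$ are 0 and the remaining $t_i$ are 1. The six steps send $(E,\delta)$ to $(E\mathcal A,\Lambda\delta)$, where $\mathcal A=A_0\cdots A_5$ and $\Lambda=\lambda_0\cdots\lambda_5$. At the model values, $(\mathcal A,\Lambda)=(\Pi^2,1)$.

We claim that the map from the seven variables to $(\mathcal A,\Lambda)\in\Re^5$ has rank 5 there. By continuity it suffices to check this for $\varepsilon=0$. Use the coordinates

$$
\Gamma=\mathcal A/\sqrt{\det\mathcal A}\in SL_2(\Re),\qquad \Lambda,\qquad \det\mathcal A/\Lambda .
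$$

By (3), the last coordinate equals $\sqrt{(1-\rho_0)/t_0}$. It does not depend on the $\tau_i$, and its derivative in the seventh variable is nonzero. It remains to show that

$$
(\Gamma,\Lambda)=\big(T(\tau_0)\cdots T(\tau_5),\ \tau_0^2\cdots\tau_5^2\big)
$$

has rank 4 as a function of the $\tau_i$.

Put $P_i=T(\tau_0)\cdots T(\tau_{i-1})$ and $w^i=P_ie_2$. Since $T'(\tau)T(\tau)^{-1}=-e_2e_1^T$ and $\det P_i=1$,

$$
\frac{\partial\Gamma}{\partial\tau_i}\Gamma^{-1}=-P_ie_2e_1^TP_i^{-1}=-w^i(w^i)^TT(0),\qquad
\frac{\partial\log\Lambda}{\partial\tau_i}=\frac2{\tau_i}.
$$

At $\varepsilon=0$ we have $w^i=\pm\hat E_0^{-1}\hat g^{i+1}$. Thus we need four independent pairs $(\hat g^{i+1}(\hat g^{i+1})^T,\,1/\tau_i)$. For $i=0,1,2,3$, listing the three distinct entries of each matrix, these pairs are

$$
(0,0,1,-1),\quad(1,-1,1,-1),\quad(1,0,0,1),\quad(4,-2,1,-1).
$$

Their determinant is $-2$, which proves the claim.

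Fix a small $\varepsilon>0$. By the implicit function theorem, the map has a smooth right inverse near $(\Pi^2,1)$ through the model values. For large multiples $k$ of 6, prescribe

$$
(E_k,\delta_k)=(k^{-3}\hat E_k,\ k^{-2}).
$$

To pass from $k$ to $k+6$ we need $\mathcal A=(1+6/k)^{-3}\Pi^2$ and $\Lambda=(1+6/k)^{-2}$. This is achieved by variables within $O(1/k)$ of their model values. Consequently, by (4), for all large $k=3j+r$,

$$
E_k=k^{-3}U^j\big(\hat E_r+O(1/k)\big),\qquad \delta_k=k^{-2}\big(\hat\delta_r+O(1/k)\big).
$$

Now (6) follows from Proposition 1. □

Fix $\varepsilon$ as in Lemmas 1 and 2, and define

$$
c\equiv\tfrac13\,b\min_k a_k,\qquad \bar\theta\equiv c/36,\qquad \theta_k\equiv\bar\theta+D\sum_{i\ge k}i^{-2}.
$$

The following lemma supplies the function. It uses only (6), and not the recursion (1).

**Lemma 3** *Let $\{g^k\}$ and $\{s^k\}$ satisfy (6), and let $x^{k+1}=x^k+s^k$. There are an index $k_0$ and a convex $C^\infty$ function $\theta:\Re^2\to\Re$, with minimum value 0 and with bounded derivatives of every positive order, for which either one of the following can be arranged.*

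*(a) For some $\eta>0$ and all $k\ge k_0$, $\theta(x)=\theta_k+(g^k)^T(x-x^k)$ whenever $\|x-x^k\|\le\eta$.*

*(b) For all $k\ge k_0$, $\nabla\theta(x^k)=g^k$ and $\nabla^2\theta(x^k)$ is positive definite; moreover, $\theta(x^k)\to\bar\theta$.*

**Proof** Put

$$
\ell_k(x)\equiv\theta_k+(g^k)^T(x-x^k),\qquad M(k,i)\equiv\theta_i-\ell_k(x^i).
$$

Since $\|U^m\|\le1+2|m|$, (6) gives $\|g^k\|=O(k^{-2})$ and

$$
(g^k)^Ts^i=k^{-3}\,i\left[(\hat g^k)^T\hat s^i+O\!\left(\frac{1+|k-i|}{\min\{i,k\}}\right)\right]. \tag{7}
$$

By (4) and (5), $(\hat g^k)^T\hat s^i=\frac23(k-i)a_kb_i+O(1)$. Add (7) for three consecutive steps and use $\frac23a_kb\ge2c$. We obtain integers $J\ge\max\{3,3D/c\}$ and $k_0$ such that

$$
\frac{(g^k)^T(x^{i+3}-x^i)}{k^{-3}\,i\,(k-i)}\ \ge\ c\qquad\text{if } i,k\ge k_0\text{ and }|i-k|\ge J. \tag{8}
$$

We may also assume that $g^k_2=-k^{-3}(a_k+O(1/k))<0$ for $k\ge k_0$. From now on all indices are at least $k_0$.

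We first show that, after increasing $k_0$, there is $c'>0$ with

$$
M(k,i)\ge c'\min\{i,k\}^{-2}\qquad\text{for all } i\ne k. \tag{9}
$$

If $0<|i-k|\le J+3$, then (7) gives $k^2M(k,i)=\hat M(k,i)+O(1/k)$. Here $\hat M(k,i)$ takes finitely many values, all positive by Lemma 1, so (9) holds in this range. For the other indices we use

$$
M(k,i+3)-M(k,i)=-(\theta_i-\theta_{i+3})-(g^k)^T(x^{i+3}-x^i).
$$

If $i\ge k+J$, then by (8) the right-hand side is at least $-3Dk^{-2}+cJk^{-2}\ge0$. Upward induction gives (9) for all $i>k$. If $i\le k-J$, then (8) gives $M(k,i)\ge M(k,i+3)+Di^{-2}$. Downward induction gives (9) for all $i<k$.

Next we find a point at which all the $\ell_k$ are negative. Sum (8) over the indices $i\equiv k \pmod 3$ with $k_0\le i\le k-J$. The boundedly many steps between $x^{k_0}$ and $x^k$ that are left out contribute $O(k^{-2})$, by (7). Since $g^k\to0$, we obtain

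$$
\liminf_{k\to\infty}\,(g^k)^Tx^k\ \ge\ \frac c3\int_0^1u(1-u)\,du\ =\ 2\bar\theta .
$$

Therefore $\limsup_k\ell_k(0)\le-\bar\theta$. Each $\ell_k$ is strictly decreasing in the direction $e_2$. Hence a sufficiently large positive multiple $z$ of $e_2$ satisfies

$$
\ell_k(z)\le-\bar\theta/2\qquad\text{for all }k.
$$

By (9) and $\|g^k\|=O(k^{-2})$, we can choose $\eta>0$ such that $2\eta\|g^k\|\le\bar\theta/4$ for all $k$, and $4\eta(\|g^i\|+\|g^k\|)\le M(k,i)$ for all $i\ne k$. Let $V_i$ and $V$ be the closed discs of radius $2\eta$ about $x^i$ and $z$. Then

$$
\ell_i>0\ \text{ and }\ \ell_i-\ell_k\ge\tfrac12M(k,i)\ \text{ on }V_i\quad(k\ne i),\qquad \ell_k\le-\bar\theta/4\ \text{ on }V. \tag{10}
$$

Choose $\nu_k\in[0,1/k]$ so that $\nu_k\|x-x^k\|$ is at most $\frac12M(k,i)$ on $V_i$ for every $i\ne k$, and at most $\bar\theta/4$ on $V$. For (a) take $\nu_k=0$. For (b) take $\nu_k>0$, which is possible for the following reason. By (6), $x^i_1=O(i^2)$ and $x^i_2/i^3\to2b/27$. Hence $M(k,i)/\|x^i\|\to-g^k_2>0$ as $i\to\infty$.

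With $\chi(x)\equiv\sqrt{1+\|x\|^2}-1$, so that $0\le\chi(x)\le\|x\|$, define

$$
\phi(x)\equiv\max\Big\{0,\ \sup_k\big[\ell_k(x)+\nu_k\chi(x-x^k)\big]\Big\}.
$$

By (10), $\phi$ vanishes on $V$ and equals $\ell_i+\nu_i\chi(\cdot-x^i)$ on $V_i$. It is convex, nonnegative and globally Lipschitz continuous.

Let $\theta=\phi*\psi$, where $\psi$ is an even $C^\infty$ probability density supported in the disc of radius $\eta$. Then $\theta$ is convex, nonnegative and $C^\infty$, its derivatives of every positive order are bounded, and $\theta(z)=0$. Within distance $\eta$ of $x^k$,

$$
\theta=\ell_k+\nu_k(\chi*\psi)(\cdot-x^k).
$$

Since $\chi*\psi$ is even and has a positive definite Hessian, (a) and (b) follow. □

We can now prove the main result.

**Theorem 1** *In each of the following statements, $\theta:\Re^2\to\Re$ is a convex $C^\infty$ function with minimum value 0 whose derivatives of every positive order are bounded, and $B_0=I$.*

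*(i) Let $0<c_1<c_2<1$ and $c_1<2/3$. There are such a function and an open disc with the following property. For every $x^0$ in the disc, the BFGS method with $t_k\equiv1$ is well defined, every step satisfies the strong Wolfe conditions, and*

$$
\|\nabla\theta(x^k)\|=O(k^{-2}),\qquad \lim_{k\to\infty}\theta(x^k)=1. \tag{11}
$$

*(ii) There are such a function and a point $x^0$ for which every line search of the BFGS method has a unique exact minimizer, and the iterates obtained with exact line searches satisfy (11).*

**Proof** For (i), take $\varepsilon$ so small that, in addition, $D>c_1\hat\delta_k$ for all $k$. This is possible because $D/\hat\delta_k\to2/3$ as $\varepsilon\to0$. Take the solution with unit steps from Lemma 2 and the function from Lemma 3(a).

If $\|u\|<\eta$, then $\nabla\theta(x^k+u)=g^k$. Thus $\{x^k+u\}_{k\ge k_0}$ is a BFGS sequence with unit steps and matrices $B_k$. Moreover,

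$$
\theta(x^k+u)-\theta(x^{k+1}+u)=Dk^{-2}-(y^k)^Tu=k^{-2}\big(D+O(\|u\|)\big),
$$

whereas

$$
-(g^k)^Ts^k=k^{-2}\big(\hat\delta_k+O(1/k)\big),\qquad \rho_k=O(1/k).
$$

Hence, for all small $u$ and after increasing $k_0$, the strong Wolfe conditions hold with strict inequalities. Also $\theta(x^k+u)\to\bar\theta$. Divide $\theta$ and the matrices by $\bar\theta$, change variables linearly so that the matrix at $k_0$ becomes $I$, and renumber. This proves (i).

For (ii), take the solution with $\rho_k=0$ and the function from Lemma 3(b). Then $\nabla\theta(x^{k+1})^Ts^k=0$ and $\nabla^2\theta(x^{k+1})$ is positive definite. By convexity, $x^{k+1}$ is the unique minimizer on the search line. Normalize as before. □

The theorem extends to every $n\ge2$ by letting $\theta$ be independent of the other variables. Its second part applies to many methods, through a classical observation (compare [6, 14]).

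**Corollary 1** *Take $\theta$ and $x^0$ from Theorem 1(ii). With exact line searches and first direction $-\nabla\theta(x^0)$, the following methods all generate the same stationary sequence, which is not minimizing:*

*(a) every method with directions $-H_kg^k$, where $H_k$ is symmetric positive definite and $H_{k+1}y^k=s^k$, including DFP and limited memory BFGS;*

*(b) the Hestenes-Stiefel and Polak-Ribière conjugate gradient methods without restarts.*

**Proof** In each case $(g^{k+1})^Ts^k=0$ implies that the next direction is a descent direction orthogonal to $y^k\ne0$. In $\Re^2$ this determines the direction up to a positive factor. □

The failure also affects problems with bounded level sets. For convex functions with $L$-Lipschitz gradient, steepest descent with step $1/L$ has error at most $L\|x^0-z\|^2/(2k)$, where $z$ is any minimizer. The BFGS method has no convergence bound in terms of these quantities.

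**Corollary 2** *Let $c_1,c_2$ be as in Theorem 1(i). There are $L>0$ and $x^0,z\in\Re^2$ with the following property. For every $N$, there is a strongly convex $C^\infty$ function with $L$-Lipschitz gradient and minimizer $z$ for which the first $N$ unit BFGS steps from $(x^0,I)$ satisfy the strong Wolfe conditions and end at a value exceeding the minimum by more than 1.*

**Proof** Let $z$ minimize the function $\theta$ of Theorem 1(i), and consider $\theta+\mu\|\cdot-z\|^2$ with $0<\mu\le1$. The first $N$ iterates are continuous in $\mu$ at $\mu=0$. There the strong Wolfe inequalities are strict and $\theta(x^N)>1$. Take $\mu$ small. □

## 4 The VI

For a closed convex set $X$ and a smooth map $F$, the VI $(X,F)$ asks for $p\in X$ with $F(p)^T(q-p)\ge0$ for all $q\in X$. For $\beta>\alpha>0$, its D-gap function [12, 17] is

$$
g_{\alpha\beta}\equiv f_\alpha-f_\beta,\qquad f_\alpha(p)\equiv\max_{q\in X}\Big(F(p)^T(p-q)-\frac\alpha2\|q-p\|^2\Big).
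$$

This function is nonnegative and vanishes exactly at the solutions. Theorem 3 of [7] shows that a stationary sequence with bounded merit values and bounded Jacobians is minimizing, under an asymptotic positive definiteness condition on the Jacobians. The next result shows that monotonicity on $X$ cannot replace that condition, even for BFGS iterates that stay in a plane on which $g_{\alpha\beta}$ is convex.

**Theorem 2** *Let $\beta>\alpha>0$, let $c_1,c_2$ be as in Theorem 1(i), and let $X=\Re^2\times\Re_+$. There are a $C^\infty$ map $F:\Re^3\to\Re^3$, monotone on $X$, and a point $p^0\in X$ such that the VI $(X,F)$ has a solution and the following holds. The BFGS method applied to $g_{\alpha\beta}$ from $(p^0,I)$ with unit steps satisfies the strong Wolfe conditions at every iteration. Its iterates lie in $X$, have bounded Jacobians $F'(p^k)$, and are stationary but not minimizing for $g_{\alpha\beta}$.*

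**Proof** For a smooth convex function $h:\Re^2\to\Re$ with minimum value 0, let

$$
F(x,w)\equiv(w\nabla h(x),\,-h(x)).
$$

This map is monotone on $X$, because $wh(x)$ is convex in $x$ and linear in $w$ there. If $h(z)=0$, then $(z,0)$ solves the VI.

Near a point $(x,0)$ with $h(x)>0$, the constraint in the definitions of $f_\alpha$ and $f_\beta$ is inactive. Hence

$$
g_{\alpha\beta}(x,w)=\kappa\big(h(x)^2+w^2\|\nabla h(x)\|^2\big),\qquad \kappa\equiv\frac{\beta-\alpha}{2\alpha\beta}.
$$

The derivative with respect to $w$ vanishes at $w=0$. Therefore BFGS started at $(x^0,0)$ with the identity matrix stays in the plane $w=0$, where it coincides with BFGS for the convex function $\kappa h^2$.

Take the data $x^k,g^k,B_k$ used for Theorem 1(i), before normalization. The vectors $(\bar\theta/\theta_k)g^k$ also satisfy (6), since $\theta_k=\bar\theta+O(1/k)$. Apply Lemma 3(a) to them, call the resulting function $\tilde h$, and put $h=\tilde h/\sqrt{2\kappa\bar\theta}$. Then $\kappa h^2$ has gradient $g^k$ and value $\theta_k^2/(2\bar\theta)$ at $x^k$. Its decrease in step $k$ is at least $\theta_k-\theta_{k+1}$, so the strong Wolfe conditions hold for large $k$. Its values tend to $\bar\theta/2>0$.

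Finally, change the variable $x$ linearly, before defining $F$, so that the starting matrix is $I$. The Jacobians $F'(x^k,0)$ are bounded because $\nabla h$ is. □

## 5 A Sufficient Condition

Along the iterates of Section 3, the radial derivative $(g^k)^Tx^k$ oscillates while the decreases in value tend to zero. A bound on the radial curvature excludes this kind of failure. The estimate (12) below is Powell's [13]. The additional ingredient is the identity (13), which follows the distance to a comparison point in the norm defined by $B_k$.

**Theorem 3** *Let $\theta:\Re^n\to\Re$ be convex and $C^2$. Suppose that, for some constants $L$ and $K$,*

$$
\|\nabla^2\theta(x)\|\le L,\qquad x^T\nabla^2\theta(x)x\le K\qquad\text{whenever }\theta(x)\le\theta(x^0).
$$

*Let $\{x^k\}$ be an infinite sequence generated by (1) and (2) from a symmetric positive definite $B_0$. Then for every $z\in\Re^n$ there is a constant $C$ such that*

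$$
\theta(x^k)-\theta(z)\le C/k\qquad\text{for all }k\ge1.
$$

*In particular, $\{x^k\}$ is minimizing.*

**Proof** Put $\gamma_i=-(g^i)^Ts^i>0$. By (2), $(y^i)^Ts^i\ge(1-c_2)\gamma_i$. Each segment $[x^i,x^{i+1}]$ lies in the initial level set, so $\|y^i\|^2\le L(y^i)^Ts^i$. Hence

$$
\operatorname{tr}B_k\le\operatorname{tr}B_0+kL,\qquad
\frac{\det B_{i+1}}{\det B_i}=\frac{(y^i)^Ts^i}{t_i\gamma_i}\ge\frac{1-c_2}{t_i}.
$$

Since $\det B_k\le(\operatorname{tr}B_k/n)^n$, there is $\zeta>0$ such that

$$
t_0t_1\cdots t_{k-1}\ge\zeta^k\qquad\text{for all }k\ge1. \tag{12}
$$

Let $d^i=x^i-z$ and $\Delta_i=\theta(x^i)-\theta(z)$. Fix $k$ with $\Delta_k>0$, as otherwise there is nothing to prove. The first two terms in the formula for $B_{i+1}$ form a symmetric matrix that annihilates $s^i$. Using also $B_is^i=-t_ig^i$, we get

$$
(d^{i+1})^TB_{i+1}d^{i+1}=(d^i)^TB_id^i-\frac{t_i\big((g^i)^Td^i\big)^2}{\gamma_i}+\frac{\big((y^i)^Td^{i+1}\big)^2}{(y^i)^Ts^i}. \tag{13}
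$$

To bound the last term, let $G_u=\nabla^2\theta(x^i+us^i)$ and write

$$
(y^i)^Td^{i+1}=\int_0^1(s^i)^TG_u(d^i+us^i)\,du+\int_0^1(1-u)(s^i)^TG_us^i\,du .
$$

On the level set, $(x-z)^T\nabla^2\theta(x)(x-z)\le K_z\equiv(\sqrt K+\sqrt L\|z\|)^2$. By the Cauchy-Schwarz inequality, the first integral is at most $\sqrt{K_z(y^i)^Ts^i}$ in absolute value. The second equals $\theta(x^{i+1})-\theta(x^i)+\gamma_i$, which lies in $[0,\gamma_i]$. So the last term of (13) is at most $2K_z+2\gamma_i/(1-c_2)$.

For $i<k$, convexity gives $(g^i)^Td^i\ge\Delta_i>0$, and (2) gives $c_1\gamma_i\le\Delta_i-\Delta_{i+1}$. Summing (13), we obtain

$$
\sum_{i<k}\frac{t_i\Delta_i^2}{\gamma_i}\le W+2kK_z,\qquad W\equiv(d^0)^TB_0d^0+\frac{2\Delta_0}{c_1(1-c_2)}.
$$

On the other hand,

$$
\sum_{i<k}\frac{c_1\gamma_i}{\Delta_i^2}\le\sum_{i<k}\Big(\frac1{\Delta_{i+1}}-\frac1{\Delta_i}\Big)\le\frac1{\Delta_k}.
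$$

By (12), the arithmetic-geometric mean inequality and the Cauchy-Schwarz inequality,

$$
k^2\zeta\le\Big(\sum_{i<k}\sqrt{t_i}\Big)^2\le\frac{W+2kK_z}{c_1\Delta_k}.
$$

The assertion follows. □

The hypotheses hold automatically when the level set is bounded, so Theorem 3 contains Powell's theorem. They hold for the logistic loss $\sum_i\log(1+\exp(v_i^Tx))$ with arbitrary data vectors $v_i$. They also hold for some functions that are not well behaved. For instance,

$$
\theta(x)=\sqrt{1+x_1^2+x_2^2}-x_2
$$

satisfies them with $L=K=1$ and has infimum 0, while the sequence $(k,k^2/2)$ is stationary with constant value 1. The BFGS method with Wolfe line searches never generates such a sequence for this function.

The counterexample of Theorem 1(i) is stable under perturbations of $x^0$. We have not shown stability under perturbations of $B_0$, and we do not know whether the function can be taken semialgebraic.
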